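\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\algnotext{EndIf}
\algnotext{EndWhile}
\algnotext{EndProcedure}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf Envy-Free House Allocation in Near-Linear Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of giving each of $n$ agents one of $m$ houses so that no agent envies another, when the agents' rankings may contain ties. Gan, Suksompong, and Voudouris showed that this problem can be solved in polynomial time. We give a randomized algorithm that is always correct and runs in expected time $O(nm\log^4 n)$. When the rankings are given as an $n\times m$ table, this is optimal up to the factor $\log^4 n$.
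\end{abstract}

\section{Introduction}

An instance of the \emph{house allocation problem} consists of $n$ agents, $m\ge n$ houses, and a ranking of the houses by each agent, possibly with ties. An \emph{assignment} gives every agent a house of her own \citep{HZ79}. It is \emph{envy-free} if no agent strictly prefers another agent's house to hers \citep{Foley67}. Since an empty house causes no envy, the difficulty is to decide which houses to leave empty.

\citet{GSV19} proved that one can find an envy-free assignment, or establish that there is none, in polynomial time. Their algorithm tries to match all agents to their favorite remaining houses. If this fails, it finds a minimal set of agents with too few favorite houses among them, discards those houses, and tries again. There can be $m-n+1$ attempts, each depending on the outcome of the one before. For instance, if two agents have the rankings $1\succ2\succ3\succ4$ and $1\succ2\succ4\succ3$, their conflict over house~2 appears only once house~1 is gone. Keeping the matching from one attempt to the next leads to a running time of $O(n^2m)$, which exceeds the size of the input by a factor of $n$.

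In this note we reduce that factor to a power of $\log n$. For all $m\ge n\ge2$ and arbitrary rankings with ties, our algorithm solves the problem in expected time $O(nm\log^4n)$. The expectation is only over the algorithm's own random choices, and the answer is always correct. The algorithm uses nothing more advanced than balanced search trees, and its analysis is self-contained. We also show that if the rankings are given as a table, then $\Omega(nm)$ entries must be read. We do not know whether our running time can be attained deterministically.

To our knowledge, no near-linear bound was previously known for this problem. Subsequent work has adapted the procedure of \citet{GSV19} to uncertain preferences \citep{Aziz24}, partial assignments \citep{HKR24}, and weighted agents \citep{Dai24}. It has also shown that maximizing the number of envy-free agents is hard \citep{KMS21}, and has located the threshold for existence under random rankings \citep{MS21}. A single maximum matching in a dense bipartite graph can be computed in near-linear time \citep{Brand20,BBLST25}, and a recent preprint announces near-linear time for maximum flow in general \citep{Flow26}. Using such an algorithm in every attempt does not improve on $O(n^2m)$, however. Closer to what is needed is the algorithm of \citet{BLSZ14}, which maintains a maximum matching while the vertices on one side arrive. It takes total time $O(|E|\sqrt{|V|})$ on a graph $(V,E)$, so its overhead is still polynomial. The dynamic data structures behind almost-linear flow algorithms \citep{Brand24} have an overhead of $n^{o(1)}$, which exceeds every power of $\log n$.

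The closest work in technique is that of \citet{Li26}. Extending an approach of \citet{KL15} to directed graphs, he finds augmenting paths by sampling edges with weights derived from vertex potentials. He obtains a maximum flow of value $F$ in an uncapacitated graph in time $(|E|+|V|F)\,|V|^{o(1)}$. Our edge weights, and the logarithmic function with which we analyze them, are essentially his. \citet{LLZ26} interleave sampling with reweighting to find a maximum matching in a general graph in time $|V|^{2+o(1)}$. We also use three classical ideas: raising prices on an alternating tree \citep{Kuhn55}, sampling edges from the smaller side of a cut and charging scans to that side \citep{HK99}, and handling insertions with a binary counter \citep{BS80}.

\section{Our Results}

Let $N$ be the set of agents and $M$ the set of houses, with $m\ge n\ge2$. The input is a table of \emph{ranks} $r(a,h)\in\{1,\dots,m\}$, not necessarily consecutive, where agent $a$ prefers $h$ to $h'$ when $r(a,h)<r(a,h')$. Preference lists can be converted to this form in time $O(nm)$. We use a RAM with words of $\Theta(\log m)$ bits that can draw a random word in constant time.

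We maintain a set $M'\subseteq M$ of remaining houses. Let $G$ be the bipartite graph that joins each agent to her best houses in $M'$. We also maintain a matching $B$ of $G$, and call a house in $M'$ \emph{free} if $B$ does not cover it. A vertex is \emph{reachable} from an unmatched agent $z$ if it lies on a path in $G$ that starts at $z$ and alternates between edges outside $B$ and edges in $B$. Such a path is \emph{augmenting} if it ends at a free house.

Our rule for discarding houses is that of \citet{GSV19}. For completeness we give a direct proof that it is safe.

\begin{lemma}\label{lem:safe}
Suppose that every envy-free assignment uses only houses in $M'$, and that no augmenting path starts at the unmatched agent $z$. Then no envy-free assignment uses a house reachable from $z$.
\end{lemma}

\begin{proof}
Fix an envy-free assignment, let $Y$ be the set of reachable houses that it uses, and suppose that $Y\neq\emptyset$. No reachable house is free, so the houses in $Y$ have $|Y|$ partners in $B$. Take an alternating path from $z$ to $Y$, and consider the agent just before its first house in $Y$. She is either $z$ or the partner of a house outside $Y$. We have thus found $|Y|+1$ reachable agents with a neighbor in $Y$. To avoid envy, each of them must be assigned one of her best houses in $M'$. That house is reachable and assigned, so it belongs to $Y$. Hence $|Y|+1$ agents receive houses in $Y$, which is impossible.
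\end{proof}

The algorithm starts with $M'=M$ and $B=\emptyset$ and proceeds in \emph{rounds}. Each round picks an unmatched agent $z$. If an augmenting path starts at $z$, we augment $B$ along one such path; this is an \emph{augmenting round}. Otherwise we delete the reachable houses from $M'$ and their edges from $B$; this is a \emph{removal round}. An agent who keeps her house still has a best house in $M'$, so $B$ remains a matching of $G$. A house can only change from free to matched and from matched to deleted, and every round causes such a change. There are therefore at most $2m$ rounds.

For each agent we keep two doubly linked lists sorted by her ranking, one of the houses in $M'$ and one of the free houses. Building them by bucket sort and maintaining them takes total time $O(nm)$. They let us test adjacency in $G$, and find a free neighbor of an agent if she has one, in constant time. A breadth-first search for an augmenting path then takes time $O(n)$ per agent reached, since it only needs to look for a free neighbor and go through the matched houses. This gives the bound $O(n^2m)$ mentioned in the introduction. Our aim is to replace the breadth-first search by a faster subroutine.

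We group the rounds into \emph{phases} of $n$ rounds each (the last may be shorter), and build our data structures anew in every phase. In the round of agent $z$, let $H$ be the subgraph of $G$ induced by $z$ and the vertices covered by $B$. Thus $z$ enters $H$ when the round begins, one house enters at the end of an augmenting round, and all reachable vertices leave at the end of a removal round. An agent who returns to $H$ is treated as a new vertex. While an agent is in $H$, the rank of her best remaining house does not change, so an edge enters or leaves $H$ only together with an endpoint. The graph $H$ has at most $n$ agents and $n$ houses at any time, and at most $2n$ of each over a whole phase. In particular, at most $4n^2$ edges appear in $H$ during a phase.

Every vertex $v$ of $H$ has a \emph{price} $p(v)$, which is set to $0$ when a phase begins and when $v$ enters $H$. The \emph{slack} of an edge $e$ between agent $a$ and house $h$ is $s(e)=p(h)-p(a)$; it may be negative. The subroutine grows a set $S$ of reachable vertices, consisting of $z$ and some pairs matched in $B$. An edge of $H$ is \emph{outgoing} if only its agent is in $S$, \emph{incoming} if only its house is in $S$, and \emph{crossing} in either case. No edge of $B$ is crossing.

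To enlarge $S$ we need an outgoing edge, and it may be hidden among many incoming ones. The idea is to sample edges at a rate of about $1/\max\{1,s(e)\}$ while raising the prices in $S$. This increases the slack of the incoming edges, so edges that keep getting in the way are sampled less and less often. To carry this out we fix two parameters: $\Lambda=\lceil40\ln n\rceil$, and the smallest power of two $U$ with $U\ge n^3$.

The edges of $H$ are stored as follows. An edge is \emph{inserted} when the phase begins or when it enters $H$, and it may later be taken out and inserted again. At each insertion it receives a \emph{length} $\ell(e)$, the largest power of two that is at most $\max\{1,s(e)\}$. It keeps this length until its next insertion, even if its slack changes. The edges of each length are distributed over \emph{layers} $0,1,2,\dots$, and each layer is partitioned into vertex-disjoint nonempty sets of edges called \emph{pieces}. Consider the $t$-th insertion of the phase with a given length, and let $2^j$ be the largest power of two dividing $t$. We move the inserted edge and all edges in layers $0,\dots,j-1$ of that length to layer $j$, where they form a single piece. We call this \emph{building} layer $j$. That layer was empty beforehand, because layer $j$ can be nonempty only when bit $j$ of the insertion count is $1$. An edge that leaves $H$ is simply deleted from its piece.

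For a piece $X$, let $\ell(X)$ be the length of its edges and $V(X)$ the set of their endpoints. We say that $X$ is \emph{divided} if both $V(X)\cap S$ and $V(X)\setminus S$ are nonempty. Its \emph{small side} is then whichever of these sets has fewer vertices (the former in case of a tie). We write $\vol(X)$ for the number of pairs $(v,e)$ such that $v$ is on the small side and $e\in X$ is incident to $v$. Each divided piece $X$ gives rise to the following \emph{events}.
\begin{itemize}
\item For each of these $\vol(X)$ pairs $(v,e)$ there is a \emph{probe} of $e$, with weight $1/\ell(X)$. If $e$ is outgoing, the probe adds the house of $e$ and that house's partner to $S$, and records $e$ as the edge by which they were reached. Otherwise it does nothing.
\item There is one \emph{split}, with weight $\Lambda/\ell(X)$. It takes the crossing edges out of $X$, and replaces $X$ by the piece of its edges inside $S$ and the piece of its edges outside $S$, omitting either if it is empty. It then inserts the edges that it took out.
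\end{itemize}
The subroutine is given as Algorithm~\ref{alg:search}. It uses a \emph{clock} $T$, which is set to $0$ when a phase begins. We refer to one price increase, together with the random choice that follows it, as a \emph{step}.

\begin{algorithm}
\caption{Search from an Unmatched Agent}\label{alg:search}
\begin{algorithmic}[1]
\Procedure{Search}{$z$}
\State $S\gets\{z\}$ and $T_0\gets T$
\While{no agent in $S$ has a free neighbor in $G$}
\State Let $R$ be the total weight of all events.
\State If $R>0$, let $\eta\in\{2^i:i\in\mathbb{Z}\}$ satisfy $1/2<\eta R\le1$.
\If{$R=0$ or $T+\eta>U$}
\State Run a breadth-first search for an augmenting path from $z$.
\If{it finds one}
\State \Return that path
\EndIf
\State $T\gets T_0$
\State \Return the set of houses reachable from $z$
\EndIf
\State Add $\eta$ to $T$ and to the price of every vertex in $S$.
\State Perform at most one event, choosing each with probability $\eta$ times its weight.
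\EndWhile
\State \Return an augmenting path that follows the recorded edges to an agent with a free neighbor
\EndProcedure
\end{algorithmic}
\end{algorithm}

Whatever the random choices, the output is an augmenting path if one exists, and the set of reachable houses otherwise. The next five lemmas concern the running time. They refer to a single phase that starts from arbitrary $M'$ and $B$. Let $I$ be the number of insertions and $K$ the number of steps in this phase.

\begin{lemma}\label{lem:basic}
All prices lie in $[0,U]$, every agent of $H$ with a free neighbor has price $0$, and every edge has nonnegative slack at its first insertion. Moreover, $K=O(n^7)$ and $I=O(n^9)$.
\end{lemma}

\begin{proof}
A step preserves the inequalities $0\le p(v)\le T\le U$. When $T$ is reset to $T_0$, the vertices whose prices rose during the round all leave $H$, so the inequalities hold for those that remain.

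If an agent of $H$ has a free neighbor, then she has had this neighbor ever since she entered $H$. No step is made while she is in $S$, so her price is $0$. An edge is first inserted when the phase begins, when its agent enters $H$, or when its house ceases to be free. In each case its agent has price $0$, so its slack is nonnegative.

Since $H$ has at most $n^2$ edges, we have $R\le(\Lambda+2)n^2$, and so $\eta>1/(2(\Lambda+2)n^2)$. A round therefore has $O(U\Lambda n^2)=O(n^6)$ steps. The phase has at most $n$ rounds, and a step causes at most $n^2$ insertions.
\end{proof}

It follows that all lengths are at most $U$, and that there are $O(\log n)$ lengths, each with $O(\log n)$ layers.

\begin{lemma}\label{lem:cost}
The phase has $O(I\log n)$ splits, and the sum of $\vol(X)$ over these splits is $O(I\log^2n)$. Apart from its breadth-first searches and the updates to the agents' linked lists, the phase can be implemented in time $O(n^2\log^3n+I\log^2n+K\log n)$.
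\end{lemma}

\begin{proof}
Between insertions an edge moves only to higher layers. Hence the sizes of all layers built during the phase add up to $O(I\log n)$. Consider a layer built with $k$ edges, until it is next emptied. The sum of $|V(X)|-1$ over its pieces starts below $2k$, never increases, and decreases at every split. So the layer undergoes at most $2k$ splits. When a pair $(v,e)$ is counted in $\vol(X)$ at a split, $e$ either leaves the layer or ends up in a piece with at most $|V(X)|/2$ vertices. Each of the $2k$ pairs is therefore counted $O(\log n)$ times. This proves the first statement.

We turn to the implementation. All weights are multiples of $1/U$. By the lower bound on $\eta$ in the proof of Lemma~\ref{lem:basic}, the prices and the clock can be represented exactly with $O(\log n)$ bits. For $v\in S$ we store $p(v)-T$ in place of $p(v)$, so that a price increase takes constant time.

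For each vertex and each layer, we keep a record with the name of the vertex's piece and an array of its edges in that layer. Every edge knows its positions in the arrays, so it can be deleted by swapping it with the last entry. Each piece has two balanced search trees, holding its vertices inside and outside $S$ and augmented with subtree sizes and degree sums. One further tree holds all pieces and is augmented with the sums of their event weights. To choose an event, we draw a uniform integer from $\{0,\dots,U/\eta-1\}$, whose size is a power of two, and let an event of weight $w$ correspond to $Uw$ of these integers. Descending the trees identifies the event in time $O(\log n)$.

Adding an edge to a piece or taking it out costs $O(\log n)$ amortized time, so all insertions, deletions, and builds cost $O(I\log^2n)$. A split of $X$ scans the small side in time $O(\vol(X))$ to find the crossing edges and rename the records on that side. Once the crossing edges are out, the two trees of $X$ are handed to the new pieces in time $O(\log n)$. By the first statement, the splits cost $O(I\log^2n)$ in total.

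Moving a vertex into $S$, or back out at the end of the round, affects $O(\log^2n)$ pieces and costs $O(\log^3n)$. There are $O(n^2)$ such moves. Finally, listing the edges of a new vertex of $H$ takes time $O(n)$, and so does an augmentation.
\end{proof}

We now bound $I$ and $K$ in expectation. Define the \emph{motion} of an edge $e$ in a step as $\mu=\eta/\ell(e)$ if $e$ is crossing when the prices are raised, and as $0$ otherwise. The slack of $e$ increases by $\mu\ell(e)$ if $e$ is incoming and decreases by $\mu\ell(e)$ if $e$ is outgoing. A crossing edge lies in a divided piece and has exactly one endpoint on the small side. Conditioned on everything before the step, a crossing edge $e$ thus satisfies
\begin{equation}\label{eq:prob}
\Pr[e\text{ is probed}]=\mu
\qquad\text{and}\qquad
\Pr[e\text{ is inserted again}]=\Lambda\mu .
\end{equation}
In particular, $\mu\le1/\Lambda$.

Call a step \emph{sound} if, up to and including its price increase, no edge has ever accumulated a total motion of more than $1/2$ since its latest insertion. Whether a step is sound is determined before its event is drawn. Call the phase sound if all of its steps are.

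\begin{lemma}\label{lem:sound}
The phase is sound with probability $1-O(n^{-11})$.
\end{lemma}

\begin{proof}
Fix $k$, and condition on the history up to the $k$-th insertion, if there is one. Let $e$ be the inserted edge, and let $x$ denote its total motion since then. Define $Z=\exp(\Lambda x)$ as long as $e$ has not been inserted again, and $Z=0$ afterwards. By~\eqref{eq:prob}, a step in which $e$ has motion $\mu$ multiplies $Z$ in expectation by $(1-\Lambda\mu)\exp(\Lambda\mu)\le1$. So $Z$ is a nonnegative supermartingale that starts at~$1$.

Suppose that a step takes $x$ above $1/2$ before $e$ is inserted again. Just before that step we have $x>1/2-1/\Lambda$, and so $Z>\exp(\Lambda/2-1)$. By the maximal inequality for nonnegative supermartingales, this happens with probability at most $\exp(1-\Lambda/2)=O(n^{-20})$. A union bound over the $O(n^9)$ possible values of $k$ finishes the proof.
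\end{proof}

In sound steps the lengths reflect the current slacks, which lets us relate motion to slack. Let $\psi(x)=x$ for $x\le1$ and $\psi(x)=1+\ln x$ for $x\ge1$, so that $\psi'(x)=1/\max\{1,x\}$. When $e$ is inserted, we have $\ell(e)\le\max\{1,s(e)\}<2\ell(e)$. In a sound step, the slack of $e$ moves within distance $\ell(e)/2$ of its value at the latest insertion, and on this interval
\[
\frac{2}{5\ell(e)}\le\psi'\le\frac{2}{\ell(e)} .
\]
Let $A_e$ and $D_e$ be the total motion that $e$ has had so far in the phase as an incoming and as an outgoing edge, respectively. By Lemma~\ref{lem:basic}, $\psi(s(e))$ is initially nonnegative and $s(e)$ never exceeds $U$. Hence, as long as all steps have been sound,
\begin{equation}\label{eq:potential}
\tfrac25A_e-2D_e\ \le\ \psi(s(e))\ \le\ 1+\ln U .
\end{equation}
For an edge that has left $H$, we take $s(e)$ to be its final slack. Let $D$ be the total motion of outgoing edges over all steps of the phase.

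\begin{lemma}\label{lem:expect}
We have $\E[D]\le n^2$, $\E[I]=O(n^2\log^2n)$, and $\E[K]=O(n^2\log^3n)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:prob}, $\E[D]$ equals the expected number of probes of outgoing edges. Each such probe adds a house to $S$, so there are at most $n$ of them per round. Therefore $\E[D]\le n^2$.

Sum~\eqref{eq:potential} over the at most $4n^2$ edges, after the last sound step. This shows that the total motion of all edges in sound steps is at most $6D+10n^2(1+\ln U)$. Since soundness is determined before the event is drawn, \eqref{eq:prob} implies that the expected number of insertions made in sound steps is at most
\[
\Lambda\bigl(6\,\E[D]+10n^2(1+\ln U)\bigr)=O(n^2\log^2n).
\]
By Lemmas~\ref{lem:basic} and~\ref{lem:sound}, the other steps contribute $O(n^9\cdot n^{-11})$ to $\E[I]$. At most $4n^2$ insertions are made outside of steps. This proves the bound on $\E[I]$.

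In any step, the probability of a probe is $\sum_X\eta\vol(X)/\ell(X)$, where $X$ ranges over the divided pieces. The expected volume of the piece split in that step, taken as $0$ if there is no split, is exactly $\Lambda$ times this sum. By Lemma~\ref{lem:cost}, the expected number of probes is thus $O(\E[I]\log^2n/\Lambda)=O(\E[I]\log n)$. The expected number of splits is also $O(\E[I]\log n)$. Every step performs an event with probability more than $1/2$, so $\E[K]=O(\E[I]\log n)$.
\end{proof}

It remains to control the breadth-first searches. In a removal round, the vertices visited by the search leave $H$ and can pay for it. The following lemma shows that augmenting rounds rarely need such a search.

\begin{lemma}\label{lem:bfs}
If the phase is sound and $D\le U/4$, then none of its augmenting rounds runs a breadth-first search.
\end{lemma}

\begin{proof}
Let $F$ be the set of edges deleted from $B$ so far in removal rounds of the phase. We claim that at the start of every round,
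\begin{equation}\label{eq:clock}
\sum_{e\in B\cup F}s(e)=-T .
\end{equation}
Both sides are $0$ when the phase begins. Steps do not change the left side, because no edge of $B$ is crossing. A removal round moves edges from $B$ to $F$ and restores the clock, so it preserves~\eqref{eq:clock}. For an augmenting round, note that $\sum_{e\in B}s(e)$ is the total price of the matched houses minus the total price of the matched agents. The augmentation adds a house of price $0$ and the agent $z$, whose price is $T-T_0$. So the left side changes from $-T_0$ to $-T$, which proves the claim.

Now consider an iteration of the while loop in an augmenting round, and let $P$ be any augmenting path from $z$. Let $B'$ be the matching that we would get by augmenting along $P$ at the start of this iteration, with price $0$ for the new house. The same calculation gives $\sum_{e\in B'\cup F}s(e)=-T$. The last edge of $P$ has slack $0$ by Lemma~\ref{lem:basic}. Every other edge $e\in B'\cup F$ has appeared in $H$, and satisfies $s(e)\ge\psi(s(e))\ge-2D_e$ by~\eqref{eq:potential}. It follows that $T\le2D\le U/2$.

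The last agent of $P$ has a free neighbor, so she is not in $S$. Thus $P$ leaves $S$ along an edge $e$ of $H$. This edge is not in $B$, so it is outgoing. Its piece is divided, and therefore $R\ge\Lambda/\ell(e)\ge\Lambda/U$. We conclude that $R>0$ and $T+\eta\le U/2+U/\Lambda\le U$, so this iteration runs no breadth-first search.
\end{proof}

We can now put the rounds together and state our main result.

\begin{algorithm}
\caption{Envy-Free Assignment in Near-Linear Expected Time}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{FastAssignment}{$N,M,r$}
\State $M'\gets M$ and $B\gets\emptyset$
\While{$|M'|\ge n$}
\If{$B$ covers $N$}
\State \Return $B$
\EndIf
\If{the number of completed rounds is a multiple of $n$}
\State Begin a phase: reset the clock, prices, layers, and insertion counts, and insert the edges of $H$.
\EndIf
\State Pick an unmatched agent $z$, add her to $H$, and call \textsc{Search}$(z)$.
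\If{the call returns an augmenting path}
\State Augment $B$ along the path and update $H$.
\Else
\State Delete the returned houses from $M'$ and their edges from $B$, and update $H$.
\EndIf
\EndWhile
\State \Return ``no envy-free assignment''
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $m\ge n\ge2$ and all rankings with ties, Algorithm~\ref{alg:main} returns an envy-free assignment if there is one, and otherwise reports that there is none. Its output is always correct, and its expected running time is $O(nm\log^4n)$.
\end{theorem}

\begin{proof}
If the algorithm returns $B$, then each agent has one of her best houses in $M'$ and all assigned houses lie in $M'$, so nobody is envious. By Lemma~\ref{lem:safe} and induction on the rounds, every envy-free assignment uses only houses in $M'$. Hence there is no such assignment once $|M'|<n$.

For the running time, consider one phase and condition on everything before it. By Lemmas~\ref{lem:cost} and~\ref{lem:expect}, its expected cost is $O(n^2\log^4n)$, not counting the breadth-first searches and the linked lists. A breadth-first search in a removal round costs $O(n)$ for each agent who then leaves $H$, so these searches cost $O(n^2)$ in total. The searches in augmenting rounds cost at most $O(n^3)$ in total. By Lemmas~\ref{lem:sound}--\ref{lem:bfs} and Markov's inequality, the probability that any of them takes place is at most
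\[
O(n^{-11})+\Pr[D>U/4]\ \le\ O(n^{-11})+\frac{4n^2}{U}\ =\ O(1/n).
\]
Their expected cost is therefore $O(n^2)$ as well.

There are at most $2m$ rounds, and hence at most $\lceil2m/n\rceil\le3m/n$ phases. Adding $O(nm)$ for the linked lists gives an expected running time of $O(nm\log^4n)$.
\end{proof}

As an illustration, take five houses and three agents with the rankings $1\sim2\succ3\succ4\succ5$, \ $1\succ3\sim4\succ2\succ5$, and $2\succ5\succ1\sim3\sim4$.
\begin{itemize}
\item In the first phase, suppose that agent~1 takes house~1. Agent~2 has no free neighbor, so her price rises while she waits for a probe of her edge to house~1. Her search ends with the augmenting path that gives her house~1 and moves agent~1 to house~2. From agent~3 the only reachable houses are 1 and~2. The third round deletes both and leaves every agent unmatched.
\item In the second phase, agents 1, 2, and 3 in turn find the free neighbors 3, 4, and 5 without making any step. The algorithm returns this assignment.
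\end{itemize}

Algorithm~\ref{alg:main} retains the efficiency property observed by \citet{GSV19}. The final set $M'$ contains every house used by any envy-free assignment, and each agent gets one of her best houses in $M'$. Thus no envy-free assignment makes any agent better off than the returned one. In particular, the random choices do not affect the rank of the house that an agent receives.

Two differences from the flow algorithm of \citet{Li26} deserve mention. First, his algorithm balances the weights across \emph{all} cuts before each augmentation, and then samples from a dynamic expander decomposition. Both operations cost a factor of $n^{o(1)}$. We adjust only the cut at which the search currently stands, and we never certify that a piece is an expander: unsuccessful probes are paid for by splits. Second, a flow algorithm can stop at its first failed search. In our problem a search may fail many times, and each failure determines which edges appear next. Equation~\eqref{eq:clock} is what keeps the prices under control through these changes.

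Finally, we show that Theorem~\ref{thm:main} is tight up to the factor $\log^4n$ in our input model, for every ratio between $m$ and $n$. The proof is a standard sensitivity argument.

\begin{theorem}\label{thm:lower}
Let $m\ge n\ge2$. Suppose that a randomized algorithm reads entries of the table $r$ and decides, with error probability at most $1/3$ on every instance, whether an envy-free assignment exists. Then on some instance it reads at least $nm/12$ entries in expectation.
\end{theorem}

\begin{proof}
Number the agents and the houses from $1$, and let $k=\lfloor n/2\rfloor+1$, so that $2\le k\le n$. For each agent $a\le k$, set $r(a,h)=1$ if $h<k$ and $r(a,h)=h$ otherwise. The other agents give rank $1$ to every house. The first $k$ agents have the same ranking, so an envy-free assignment would have to give them houses of the same rank. No rank is shared by $k$ houses in their ranking, so this instance has no envy-free assignment.

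Now change a single entry $r(a,h)$ with $a\le k$ and $h\ge k$ to $1$. We can give house $h$ to agent $a$, houses $1,\dots,k-1$ to the others among the first $k$ agents, and arbitrary unused houses to the rest. Everybody then has a house of rank~$1$, so the new instance has an envy-free assignment.

With the same random choices, the algorithm behaves identically on the two instances until it reads the changed entry. It must therefore read this entry with probability at least $1/3$ on the original instance. There are $k(m-k+1)\ge nm/4$ such entries, and the theorem follows by linearity of expectation.
\end{proof}

\end{document}
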